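\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}

\title{\LARGE\bf Global Nash Equilibrium Seeking for Strongly Monotone Mixed-Order Games from Position Samples, with Optimal Worst-Case Accuracy under Lipschitz Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Ye, Ding and Yin showed that first- and second-order players with unknown Lipschitz dynamics and bounded disturbances can be steered semi-globally to a neighborhood of the Nash equilibrium, using continuous state measurements. For the same strongly monotone games with Lipschitz gradients, we give a distributed strategy that works globally and for all orders. Each player only samples its own position and applies a smooth input pulse after each sample. With suitably shrinking sampling intervals, convergence is exact, the inputs are bounded, and no constant of the problem need be known. For fixed periods, we determine the best ultimate error that any deterministic strategy, even a centralized one, can guarantee for arbitrarily many players with time-varying Lipschitz dynamics. For unsynchronized players of order $r$, period $h$, maximum-norm Lipschitz constant $\eta$ and disturbance level $D$, it equals $c_rDh^r/(1-c_r\eta h^r)$ if $c_r\eta h^r<1$ and is infinite otherwise. Here $c_1=c_2=1$ and $(e/\pi)^r\le c_r\le1$. We also find the optimal error for synchronized first- and second-order players. If these share $\eta$ and $D$, include a first-order player and satisfy $he^{\eta h}\le1$, it equals $D(e^{\eta h}-1)/\eta$ for every number of players, even for time-invariant dynamics.
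\end{abstract}

\section{Introduction}
Noncooperative games model the coordination of vehicles, generators and other agents that pursue their own objectives. Distributed Nash equilibrium seeking lets such agents reach an equilibrium by talking to their neighbors \cite{YeHu}. Physical agents are rarely alike: some are commanded in velocity and others in force, and all are subject to modeling errors and disturbances.

Ye, Ding and Yin \cite{YDY} studied this mixed-order problem for strongly monotone games on undirected graphs, with globally Lipschitz unknown dynamics and bounded disturbances. Their main theorem concerns an adaptive neural-network law that uses continuous measurements of positions and velocities. Given a bound on the initial data and a tolerance, sufficiently large gains bring the actions within that tolerance of the equilibrium.

Stronger convergence properties are now known in continuous time. Exact convergence was obtained for smooth uncertainties in \cite{YeESO}, for linearly parameterized players of different orders in \cite{TangYi}, and for unknown control directions in \cite{YXY}. Deng and Luo \cite{DengLuo} used output feedback for undisturbed Lipschitz players on digraphs. Huang \cite{Huang} obtained global exact convergence for a class of uncertain players under bounded disturbances. Funnel control \cite{BIR} solves the underlying tracking problem for much larger classes of plants. All these laws measure the plant continuously, as does the sliding-mode loop of \cite{CQD}, where communication is sampled. They leave open how often a player must look at its position to reach a given accuracy, and whether a learning controller could look less often.

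Such questions belong to the theory of feedback limitations. Sharp thresholds are known for first-order discrete-time plants \cite{XieGuo} and for networks of them \cite{LiShi}. For a scalar first-order plant with uncertainty slope $L$ and a zero-order hold of period $h$, stabilization is possible if $Lh<\ln4$ and impossible if $Lh$ exceeds a larger constant \cite{XueGuo,Guo}. Lower bounds on the error of a sampled double integrator appear in \cite{Zapf}. To our knowledge, neither the optimal accuracy nor the critical period was known for coupled uncertain players of mixed order. Our contributions, for strongly monotone games with Lipschitz gradients, are as follows.
\begin{enumerate}
\item We obtain the conclusion of \cite[Theorem 1]{YDY} globally, by a different control law and with an explicit error bound (Theorem \ref{thm1}). The orders are arbitrary, the Lipschitz dynamics may vary in time, and the network may be directed and switching. Only asynchronous position samples are used. Shrinking the sampling intervals gives exact convergence with bounded smooth inputs and without tuning (Corollary \ref{cor1}).
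\item For time-varying Lipschitz dynamics, we determine exactly the best accuracy that can be guaranteed independently of the number of players, and the periods for which it is finite. This is done for all orders with independent clocks (Theorem \ref{thm2}), and for orders one and two with a common clock (Theorem \ref{thm3}). Our distributed laws approach these values, and no deterministic centralized strategy beats them.
\item In the time-invariant model of \cite{YDY}, with a common clock, common constants and $he^{\eta h}\le1$, our law approaches the optimal accuracy for every number of players (Theorem \ref{thm4}). Even exact knowledge of the dynamics would not lower the worst-case error there.
\end{enumerate}

Several tools are borrowed. The separation into a virtual game and local tracking loops follows \cite{YDY,TangYi}, and gradient iterations with outdated information are classical \cite{BT}. Our pulses are generalized hold functions \cite{Kabamba}, and the duality in Lemma \ref{filter} is that of optimal recovery \cite{MR}. Disturbances that hide from the samples and then reveal themselves are used in \cite{Zapf}. Small-gain conditions are known to be necessary for perturbations with memory \cite{KP,SD}. Our uncertainties have no memory, and the main new step is Lemma \ref{relay}, in which groups of players take turns to sustain a large error against every strategy.

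Section II collects preliminaries and Section III states the problem. Section IV gives the strategy and its analysis. Section V evaluates the bounds on an example, and Section VI concludes. Some supporting lemmas are proved in the Appendix.

\section{Preliminaries}
\textbf{Notation:} The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $\|w\|_{[a,b]}$ for the essential supremum of $|w|$ on $[a,b]$ and $|Z|$ for Lebesgue measure. A term $o(1)$ tends to zero as $t\to\infty$, and $C$ denotes constants that may change from line to line. The class $\mathcal W^r$ consists of functions with a locally Lipschitz derivative of order $r-1$. We fix a nondecreasing $\chi\in\mathcal C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

\textbf{Extrapolation:} The first estimate below is the standard interpolation remainder \cite{deBoor}, and the second follows from Rolle's theorem.
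\begin{Lemma}\label{interp}
Let $p\in\mathcal W^r$ and $\tau_1<\dots<\tau_r\le t$. Let $Ip$ be the polynomial of degree less than $r$ that agrees with $p$ at the $\tau_j$. Then, for $0\le q<r$,
\[
|(p-Ip)(t)|\le\frac{\|p^{(r)}\|_{[\tau_1,t]}}{r!}\prod_{j=1}^r(t-\tau_j),\qquad
|(p-Ip)^{(q)}(t)|\le(t-\tau_1)^{r-q}\|p^{(r)}\|_{[\tau_1,t]}.
\]
\end{Lemma}

Call $p\in\mathcal W^r$ \emph{hidden} if it vanishes at $0,-1,-2,\dots$, and define
\begin{equation}\label{cr}
c_r=\sup\{p(s):\ 0\le s\le1,\ p\text{ hidden},\ |p^{(r)}|\le1\}.
\end{equation}
\begin{Lemma}\label{const}
We have $c_1=c_2=1$, and $(e/\pi)^r\le c_r\le1$ for all $r$.
\end{Lemma}
\begin{Proof}
See Section \ref{appB}.
\end{Proof}

\textbf{A small-gain estimate:}
\begin{Lemma}\label{gain}
Let $v\ge0$ be locally bounded on $[0,\infty)$. Suppose that
$v(t)\le\max_i\{a_i+q_i\sup_{[t-T,t]}v\}+o(1)$ for large $t$, with finitely many $a_i\ge0$ and $q_i\in[0,1)$. Then $\limsup_{t\to\infty}v(t)\le\max_ia_i/(1-q_i)$.
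\end{Lemma}
\begin{Proof}
Let $\bar v(t)=\sup_{[0,t]}v$. For some $t_1$ and all $t\ge t_1$, we have $\bar v(t)\le\max\{\bar v(t_1),\,1+\max_ia_i+\bar v(t)\max_iq_i\}$. Hence $v$ is bounded. Now take upper limits in the hypothesis.
\end{Proof}

\section{Problem Description}
Player $i\in\{1,\dots,N\}$ has an action $x_i\in\mathbb R$, also called its position, a cost $f_i(\bx)$ with $\bx=[x_1,\dots,x_N]^T$, and dynamics
\begin{equation}\label{plant}
x_i^{(r_i)}=u_i+g_i(t,\bx)+d_i(t),\qquad r_i\ge1.
\end{equation}
Here $u_i$ is the input, and $g_i$ and $d_i$ are unknown. Let $\nabla_if_i=\partial f_i/\partial x_i$ and $\mathcal P=[\nabla_1f_1,\dots,\nabla_Nf_N]^T$.

\begin{Assumption}\label{A1}
Each $\nabla_if_i$ exists and is globally Lipschitz.
\end{Assumption}
\begin{Assumption}\label{A2}
For some $m>0$, $(\bx-\bx')^T(\mathcal P(\bx)-\mathcal P(\bx'))\ge m\|\bx-\bx'\|^2$ for all $\bx,\bx'$.
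\end{Assumption}

The game then has a unique Nash equilibrium $\bx^*$, the zero of $\mathcal P$. We put $\tx=\bx-\bx^*$.

\begin{Assumption}\label{A3}
Messages are exchanged at discrete instants. For some $T_c>0$ and every interval of length $T_c$, the links on which a message is both sent and received within that interval form a strongly connected digraph.
\end{Assumption}
\begin{Assumption}\label{A4}
The functions $g_i,d_i$ are measurable in $t$, and for all $t,\bx,\bx'$,
\[
|g_i(t,\bx)-g_i(t,\bx')|\le\eta_i\|\bx-\bx'\|_\infty,\qquad|g_i(t,\bx^*)+d_i(t)|\le D_i.
\]
\end{Assumption}
\begin{Assumption}\label{A5}
Player $i$ measures only $x_i(t_{i,k})$, where $0\le t_{i,0}<t_{i,1}<\cdots\to\infty$. The gap $h_{i,k}=t_{i,k+1}-t_{i,k}$ is known to the player at $t_{i,k}$. The gaps are bounded, and $h_{i,k+1}/h_{i,k}\in[1/\varrho,\varrho]$ for some $\varrho\ge1$.
\end{Assumption}

The total perturbation $w_i(t)=g_i(t,\bx(t))+d_i(t)$ thus satisfies
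\begin{equation}\label{wb}
|w_i(t)|\le D_i+\eta_i\|\tx(t)\|_\infty.
\end{equation}

\begin{Remark}\label{rem1}
The model of \cite{YDY} has $r_i\in\{1,2\}$, time-invariant $g_i$ and a fixed undirected connected graph. It satisfies Assumption \ref{A4} with $D_i=|g_i(\bx^*)|+\sup|d_i|$ and with $\eta_i$ at most $\sqrt N$ times the Euclidean Lipschitz constant of $g_i$. We need no second derivatives of the costs and no bound on ideal network weights.
\end{Remark}

The aim is to make the \emph{ultimate error} $\limsup_{t\to\infty}\|\tx(t)\|_\infty$ small. For lower bounds we allow a wide class of competitors. A \emph{strategy} is any deterministic rule that, at time zero and at each sampling instant of any player, selects integrable inputs for all players up to the next such instant. It may use all samples of all players taken so far. It may also know $\bx^*$, the sampling schedules and the constants $\eta_i,D_i$. The \emph{best accuracy} of a population of players is the infimum over strategies of the supremum of the ultimate error over initial states and over $g_i,d_i$ satisfying Assumption \ref{A4}.

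A player has \emph{type} $(r,h,\eta,D)$, with $h,\eta,D>0$, if it has order $r$, samples with period $h$, and has $\eta_i=\eta$ and $D_i=D$. For a finite set $\mathcal T$ of types, let $\mathcal E_{\rm ind}(\mathcal T)$ be the supremum of the best accuracy over all finite populations with types in $\mathcal T$ and arbitrary sampling phases. If all types have the same period, let $\mathcal E_{\rm com}(\mathcal T)$ be the same supremum under the common clock $t_{i,k}=kh$. Note that measuring time in units of $h$ turns the type $(r,h,\eta,D)$ into $(r,1,\eta h^r,Dh^r)$.

\section{Main Results}
We first describe the strategy, then prove its convergence, and finally show that its accuracy cannot be improved.

\subsection{Method Establishment}
Player $i$ keeps a virtual action $z_i$ and a vector $\mathbf y_i\in\mathbb R^N$ with $y_{ii}=z_i$. Its messages contain $\mathbf y_i$, and each entry carries a sequence number issued by the player it describes. For $j\ne i$, $y_{ij}$ is the newest value of $z_j$ received so far, initialized arbitrarily. The virtual action obeys
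\begin{equation}\label{gen}
\dot z_i=-(t+\kappa_i)^{-1/2}\,\nabla_if_i(\mathbf y_i),
\end{equation}
where $\kappa_i\ge1$ is an arbitrary clock offset.

We omit the index $i$ when only one player is involved. Fix $\delta\in(0,1]$, set $t_{-j}=t_0-jh_0$ for $j\ge1$, and define
\[
\chi_k(t)=\chi\Big(\frac{t-t_k}{\delta h_k}\Big),\qquad
\ell_k(t)=\prod_{j=1}^{r-1}\frac{t-t_{k-j}}{t_k-t_{k-j}}.
\]
The input is zero before $t_0$, and on $[t_k,t_{k+1})$ it is
\begin{equation}\label{law}
u(t)=-e_k\,(\chi_k\ell_k)^{(r)}(t),\qquad e_k=x(t_k)-z(t_k).
\end{equation}

\begin{Remark}
Since $\ell_k$ has degree $r-1$, \eqref{law} is a smooth pulse supported in $[t_k,t_k+\delta h_k]$. It equals $-e_k\dot\chi_k$ for $r=1$ and $-e_k(\ddot\chi_k\ell_k+2\dot\chi_k/h_{k-1})$ for $r=2$. Neither \eqref{gen} nor \eqref{law} contains a constant of the game, the network or the uncertainty.
\end{Remark}

To approach the optimal constant for $r\ge3$ under periodic sampling, we add a filter. For a smooth $\psi$ with compact support in $(0,\infty)$, let
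\begin{equation}\label{law2}
u=-e_k(\chi_k\ell_k)^{(r)}-\zeta^{(r)},\qquad
e_k=x(t_k)+\zeta(t_k)-z(t_k),\qquad
\zeta(t)=\sum_{j\ge0}e_j\,\psi\Big(\frac{t-t_j}{h}\Big).
\end{equation}
This law is causal, because $\zeta(t)$ involves only samples taken before $t$. Under either law, the Lipschitz conditions give a unique solution for all $t\ge0$.

\subsection{Convergence Analysis}
Assumptions \ref{A1}--\ref{A5} are in force from now on.

\begin{Lemma}\label{virtual}
For every initialization, $\|\mathbf z(t)-\bx^*\|=O(e^{-m\sqrt t})$, where $\mathbf z=[z_1,\dots,z_N]^T$.
\end{Lemma}
\begin{Proof}
See Section \ref{appA}.
\end{Proof}

The next lemma identifies the position error with an extrapolation error. Let $I_k$ denote interpolation by a polynomial of degree less than $r$ at $t_{k-r+1},\dots,t_k$. Put $\nu_k=x^*-z(t_k)$ and $\bar\nu_k=\max_{k-r\le j\le k}|\nu_j|$.

\begin{Lemma}\label{rep}
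Under \eqref{law} there is $p\in\mathcal W^r$ with $p^{(r)}=w$ such that, for $k\ge r$ and $t\in[t_k,t_{k+1}]$,
\begin{equation}\label{id}
\tilde x=(1-\chi_k)(p-I_{k-1}p)+\chi_k(p-I_kp)+O(\bar\nu_k).
\end{equation}
Moreover, with $\Omega=\|w\|_{[t_{k-r},t]}+h_k^{-r}\bar\nu_k$,
\begin{equation}\label{loc}
|\tilde x^{(q)}(t)|\le Ch_k^{r-q}\Omega\quad(0\le q<r),\qquad|u(t)|\le C\Omega.
\end{equation}
The constants depend only on $r,\delta,\chi,\varrho$.
\end{Lemma}
\begin{Proof}
Let $\xi=\sum_{j\ge0}e_j\chi_j\ell_j$ and $\Pi_k=\sum_{j=0}^ke_j\ell_j$, with $\Pi_{-1}=0$. Then $u=-\xi^{(r)}$, so $p=\tilde x+\xi$ satisfies $p^{(r)}=w$. On $[t_k,t_{k+1}]$ we have $\xi=(1-\chi_k)\Pi_{k-1}+\chi_k\Pi_k$. In particular, $e_k=p(t_k)-\Pi_{k-1}(t_k)+\nu_k$. Since $\ell_k(t_k)=1$, this gives $\Pi_k(t_k)=p(t_k)+\nu_k$.

The polynomials $\ell_{k+1},\dots,\ell_{k+r-1}$ vanish at $t_k$, so the next $r-1$ updates preserve this value. Hence $\Pi_k=I_kp+I_k\nu$ for $k\ge r-1$, where $I_k\nu$ interpolates the values $\nu_j$. Therefore
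\[
\tilde x=(1-\chi_k)(p-I_{k-1}p-I_{k-1}\nu)+\chi_k(p-I_kp-I_k\nu).
\]
The gaps $h_{k-r},\dots,h_k$ are comparable. Thus the $q$th derivatives of $I_{k-1}\nu$ and $I_k\nu$ on $[t_k,t_{k+1}]$ are at most $Ch_k^{-q}\bar\nu_k$ in modulus, which proves \eqref{id}. The first bound in \eqref{loc} follows from Lemma \ref{interp}, the bound $|\chi_k^{(q)}|\le Ch_k^{-q}$ and Leibniz's rule. The second follows from $|e_k|\le|\tilde x(t_k)|+\bar\nu_k\le Ch_k^r\Omega$ and $|(\chi_k\ell_k)^{(r)}|\le Ch_k^{-r}$.
\end{Proof}

\begin{Theorem}\label{thm1}
Let Assumptions \ref{A1}--\ref{A5} hold, let $\limsup_kh_{i,k}\le h_i$, and put $\sigma_i=((1+\delta)h_i)^{r_i}$. If $\eta_i\sigma_i<1$ for all $i$, then \eqref{gen}--\eqref{law} gives, for every initial condition,
\begin{equation}\label{bound}
\limsup_{t\to\infty}\|\tx(t)\|_\infty\le\bar E:=\max_j\frac{\sigma_jD_j}{1-\eta_j\sigma_j},\qquad
\limsup_{t\to\infty}|\tilde x_i(t)|\le\sigma_i(D_i+\eta_i\bar E).
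\end{equation}
If also $\inf_kh_{i,k}>0$, then, for $1\le q<r_i$ and with $C$ depending only on $r_i,\delta,\chi,\varrho$,
\[
\limsup_{t\to\infty}|x_i^{(q)}(t)|\le Ch_i^{r_i-q}(D_i+\eta_i\bar E),\qquad
\limsup_{t\to\infty}|u_i(t)|\le C(D_i+\eta_i\bar E).
\]
\end{Theorem}
\begin{Proof}
By increasing $h_i$ slightly and passing to the limit afterwards, we may assume $h_{i,k}\le h_i$ for large $k$. The first term of \eqref{id} is present only for $t\le t_k+\delta h_k$. In each of the two terms, the distance from $t$ to the $j$th most recent node is therefore at most $(j+\delta)h_i\le j(1+\delta)h_i$. Lemmas \ref{interp} and \ref{virtual} give, for a fixed $T$ and large $t$,
\begin{equation}\label{io}
|\tilde x_i(t)|\le\sigma_i\|w_i\|_{[t-T,t]}+o(1).
\end{equation}
Insert \eqref{wb} and apply Lemma \ref{gain} to $v=\|\tx\|_\infty$. This proves the first bound in \eqref{bound}, and hence $\limsup|w_i|\le D_i+\eta_i\bar E$. The remaining claims follow from \eqref{io} and \eqref{loc}.
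\end{Proof}

By Remark \ref{rem1}, choosing periods with $\sqrt N\bar E<\Xi$ yields the conclusion of \cite[Theorem 1]{YDY}, namely $\|\tx(t)\|\le\Xi$ for all large $t$. This choice depends on neither the initial condition nor the network. The next result also removes the dependence on $\eta_i$ and $D_i$.

\begin{Corollary}\label{cor1}
Let Assumptions \ref{A1}--\ref{A4} hold, and take $h_{i,k}=(t_{i,k}+\kappa_i)^{-a}$ with any $a>0$. Under \eqref{gen}--\eqref{law}, for every initial condition, the inputs are smooth and bounded, and
\[
\tilde x_i^{(q)}(t)=O\big(t^{-a(r_i-q)}\big),\qquad0\le q<r_i.
\]
This remains true if $g_i$ depends on all states $x_j^{(q)}$, $0\le q<r_j$, provided it is Lipschitz in them uniformly in $t$ and $g_i+d_i$ is bounded at the equilibrium state.
\end{Corollary}
\begin{Proof}
Assumption \ref{A5} holds with $\varrho=2^a$, and $h_k^{-r}\bar\nu_k\to0$ by Lemma \ref{virtual}. Let $v=\max_{i,\,q<r_i}|\tilde x_i^{(q)}|$, so that $|w_i|\le C(1+v)$. By \eqref{loc}, $v(t)\le Ct^{-a}(1+\sup_{[t-T,t]}v)$ for large $t$. Lemma \ref{gain} shows that $v$ is bounded. Then $\Omega$ is bounded, and \eqref{loc} gives the claims.
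\end{Proof}

\begin{Remark}
Exact convergence requires shrinking gaps when $D_i>0$. With all $g_j=0$, the choices $d_i=\pm D_i$ on a gap of length $h$ cannot be distinguished before its end. One of them produces an error of at least $D_ih^{r_i}/r_i!$.
\end{Remark}

\subsection{Optimality Analysis}
We need three more lemmas. The first sharpens \eqref{io}. The second shows that a hidden motion can be started from rest, even if no perturbation may act on a small set of times.

\begin{Lemma}\label{filter}
For every $\epsilon>0$ there is $\psi$, depending only on $r,\epsilon,\chi,\delta$, such that a player with period $h$ using \eqref{law2} satisfies \eqref{io} with $\sigma=(c_r+\epsilon)h^r$.
\end{Lemma}
\begin{Proof}
See Section \ref{appB}.
\end{Proof}

\begin{Lemma}\label{hide}
Let $b$ be measurable on $\mathbb R$ with $0<\inf b\le\sup b<\infty$. Let $p$ be hidden with $|p^{(r)}|\le b$, and let $\epsilon>0$. Then there are an integer $K\ge1$ and $\mu>0$ such that every measurable $Z$ with $|Z|\le\mu$ admits a hidden $P_Z\in\mathcal W^r$ with
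\[
P_Z=0\text{ on }(-\infty,-K],\qquad|P_Z^{(r)}|\le b,\qquad P_Z^{(r)}=0\text{ on }Z,\qquad|P_Z-p|\le\epsilon\text{ on }[0,1].
\]
\end{Lemma}
\begin{Proof}
See Section \ref{appC}.
\end{Proof}

By \eqref{wb}, a large perturbation is available only while some player is far from equilibrium, and the strategy can pull that player back after its next sample. We therefore let groups of players be displaced in turn. The displacement of each group is prepared invisibly, using the perturbation made available by earlier groups.

\begin{Lemma}\label{relay}
Let $M,Q,J$ be positive integers, $S_n=[n/M,(n+1)/M)$ and $\mu\ge(1+Q2^{-J})/M$. Let $a_0,a_1,\dots$ be real numbers with $a_n=0$ for $n<Q$. For $n\ge Q$, let $\mathcal V_n$ be a set of $J$ players sharing their sampling instants and their type $(r,h,\eta,D)$, which may depend on $n$. Assume that $\mathcal V_n\cap\mathcal V_l=\emptyset$ for $0<n-l<Q$. Suppose that for every $n\ge Q$ and every measurable $Z$ with $|Z|\le\mu$ there is $P\in\mathcal W^r$ such that:
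\begin{enumerate}
\item[(i)] $P$ vanishes for $t\le(n-Q+1)/M$ and at all sampling instants of $\mathcal V_n$ before $(n+1)/M$;
\item[(ii)] $P^{(r)}=0$ on $Z$, and $|P^{(r)}|\le D+\eta a_l$ on $S_l$ for $n-Q<l<n$;
\item[(iii)] $P\ge a_n$ on $S_n$.
\end{enumerate}
Then, for every strategy and initial state, some $g_i,d_i$ satisfying Assumption \ref{A4} produce an ultimate error of at least $\limsup_na_n$.
\end{Lemma}
\begin{Proof}
We first construct the $w_i$ as functions of time for the system $x_i^{(r_i)}=u_i+w_i$ under the given strategy. Start from $w_i=0$ for all $i$, and put $A_n=S_n$ for $n<Q$. At stage $n=Q,Q+1,\dots$ we modify the $w_i$ and define a measurable $A_n\subset S_n$, maintaining
\begin{equation}\label{inv}
|S_l\setminus A_l|\le2^{-J}/M,\qquad\max_{j\in\mathcal V_l}|\tilde x_j|\ge a_l\ \text{ on }A_l\qquad(Q\le l\le n).
\end{equation}

At stage $n$, let $Z=S_n\cup\bigcup_{n-Q<l<n}(S_l\setminus A_l)$. Then $|Z|\le\mu$; take the corresponding $P$. For each $j\in\mathcal V_n$, add $\varsigma_jP^{(r)}\mathbf 1_{\{t<n/M\}}$ to $w_j$, with signs $\varsigma_j\in\{-1,1\}$ to be chosen.

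If the inputs are kept fixed, this adds $\varsigma_jP$ to $x_j$ on $[0,(n+1)/M)$, because $P^{(r)}=0$ on $S_n$. By (i), no sample in that interval changes. By induction over the sampling instants, the strategy does select the same inputs there. So on this interval the new errors are $\bar x_j+\varsigma_jP$ for $j\in\mathcal V_n$, where $\bar x_j$ is the error before stage $n$, and all other errors are unchanged. The change affects only $\mathcal V_n$, and only after $S_{n-Q}$. Hence \eqref{inv} persists for $l<n$.

Let $A_n$ be the set of $t\in S_n$ with $\varsigma_jP(t)\bar x_j(t)\ge0$ for some $j\in\mathcal V_n$. For independent uniform signs, each $t\in S_n$ lies outside $A_n$ with probability at most $2^{-J}$. Some choice of signs therefore gives $|S_n\setminus A_n|\le2^{-J}/M$. At each point of $A_n$, some $j$ has $|\bar x_j+\varsigma_jP|\ge|P|\ge a_n$. This proves \eqref{inv} for $l=n$.

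Each bounded interval is affected by finitely many stages, so the construction defines limiting signals for which \eqref{inv} holds for all $l\ge Q$. In particular, $\|\tx\|_\infty\ge a_l$ on the nonempty set $A_l$ for every $l\ge0$. The term added at stage $n$ vanishes outside $\bigcup_{n-Q<l<n}A_l$, and by (ii) it is at most $D+\eta a_l$ in modulus on $A_l$. Terms added to the same player have disjoint supports. Thus \eqref{wb} holds, and
\[
\alpha_i(t)=\frac{w_i(t)}{D_i+\eta_i\|\tx(t)\|_\infty}\in[-1,1],
\]
with $\alpha_i=0$ for unused players. The functions $g_i(t,\bx)=\eta_i\alpha_i(t)\|\bx-\bx^*\|_\infty$ and $d_i=D_i\alpha_i$ satisfy Assumption \ref{A4}. By uniqueness, the constructed trajectory is the closed-loop solution for them.
\end{Proof}

In both applications, $K$ and $\mu$ come from Lemma \ref{hide}. We then meet the condition on $\mu$ by choosing
\begin{equation}\label{par}
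M\ge2/\mu,\qquad Q=(K+2)M,\qquad2^J\ge2(K+2)/\mu.
\end{equation}

\begin{Theorem}[Independent clocks]\label{thm2}
Under Assumptions \ref{A1}--\ref{A5}, for every finite set $\mathcal T$ of types,
\[
\mathcal E_{\rm ind}(\mathcal T)=\max_{(r,h,\eta,D)\in\mathcal T}\frac{c_rDh^r}{1-c_r\eta h^r}
\]
if $c_r\eta h^r<1$ for all types, and $\mathcal E_{\rm ind}(\mathcal T)=\infty$ otherwise. A finite value is approached by the distributed law \eqref{gen}, \eqref{law2}. For orders one and two it is also approached by \eqref{gen}--\eqref{law} as $\delta\to0$. If $c_r\eta h^r>1$ for some type, there is a finite population in which every strategy has an unbounded trajectory.
\end{Theorem}
\begin{Proof}
The proof of \eqref{bound} used only \eqref{wb} and \eqref{io}. The upper bounds therefore follow from Lemma \ref{filter} as $\epsilon\to0$, and from Theorem \ref{thm1} with $c_1=c_2=1$.

For the lower bound, fix a type, rescale time so that $h=1$, and let $0<c<c_r$. Choose a hidden $p$ with $|p^{(r)}|\le1$, a point $s\in(0,1)$ and $\epsilon>0$ with $p(s)>c+\epsilon$. Apply Lemma \ref{hide} with $b=1$. Choose \eqref{par} with $M$ so large that $s+1/M<1$ and $p\ge c+\epsilon$ on $[s,s+1/M]$.

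Take $Q$ groups of $J$ players of this type. Group $q\in\{0,\dots,Q-1\}$ samples at the nonnegative times in $q/M-s+\mathbb Z$. Any other players may be added. Let $\mathcal V_n$ be group $n\bmod Q$. For $n\ge Q$, the time $\tau_n=n/M-s$ is a sampling instant of $\mathcal V_n$, and the next one comes after $S_n$. Define $a_n=0$ for $n<Q$, and for $n\ge Q$ let
\[
a_n=c\,(D+\eta a_{n-Q}),\qquad P(t)=(D+\eta a_{n-Q})\,P_{Z-\tau_n}(t-\tau_n).
\]
Condition (i) of Lemma \ref{relay} holds because $P_{Z-\tau_n}$ is hidden and $\tau_n-K\ge(n-Q+1)/M$. Condition (ii) holds because $(a_n)$ is nondecreasing. Condition (iii) holds by the choice of $M$.

The sequence $a_n$ tends to $cD/(1-c\eta)$ if $c\eta<1$, and to infinity otherwise. Letting $c\uparrow c_r$ proves the formula. If $c_r\eta>1$, a single choice of $c\ge1/\eta$ proves the last claim.
\end{Proof}

\begin{Remark}
For the orders in \cite{YDY}, the exact conditions are $\eta h<1$ and $\eta h^2<1$. For any order, Lemma \ref{const} shows that the simple law \eqref{law} matches the optimal accuracy once the periods are divided by $(1+\delta)\pi/e$, where $\pi/e<1.16$.
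\end{Remark}

With a common clock all players are corrected together, so the coupling is weak just after each sample. To account for this, define for $0\le s\le h$
\[
(\mathcal R_1b)(s)=\int_0^sb(\tau)\,d\tau,\qquad
(\mathcal R_2b)(s)=\int_0^s(s-\tau)b(\tau)\,d\tau+\frac sh\int_0^h\tau b(\tau)\,d\tau,
\]
and let
\begin{equation}\label{iter}
E_0=0,\qquad E_{l+1}=\max_{(r,h,\eta,D)\in\mathcal T}\mathcal R_r(D+\eta E_l).
\end{equation}
Each $E_l$ is continuous and nondecreasing on $[0,h]$, and $E_l\le E_{l+1}$. Let $E=\lim_lE_l$. By monotone convergence, $E(h)$ is finite exactly when \eqref{iter} has a bounded nonnegative fixed point, and $E$ is then the least one.

\begin{Theorem}[Common clock]\label{thm3}
Under Assumptions \ref{A1}--\ref{A5}, let $\mathcal T$ be a finite set of types of orders one and two with the same period $h$. Then $\mathcal E_{\rm com}(\mathcal T)=E(h)$. A finite value is approached by \eqref{gen}--\eqref{law} as $\delta\to0$.
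\end{Theorem}
\begin{Proof}
Rescale time so that $h=1$.

\emph{Upper bound.} Let $E(1)<\infty$. For $s\ge0$, Taylor's formula gives
\[
(p-I_kp)(k+s)=
\begin{cases}
\int_0^sw(k+\tau)\,d\tau,&r=1,\\[2pt]
\int_0^s(s-\tau)w(k+\tau)\,d\tau+s\int_0^1\tau w(k-1+\tau)\,d\tau,&r=2.
\end{cases}
\]
Let $\hat E$ be the $1$-periodic function equal to $E(1)$ on $[0,\delta)$ and to $E$ on $[\delta,1)$. Put
\[
v(t)=\max_i\frac{D_i+\eta_i\|\tx(t)\|_\infty}{D_i+\eta_i\hat E(t)},\qquad\rho(t)=\sup_{[t-3,t]}v.
\]
Then $|w_i|\le\rho(t)(D_i+\eta_i\hat E)$ on $[t-3,t]$. We have $\mathcal R_{r_i}(D_i+\eta_iE)\le E$, and $\hat E$ differs from $E$ on a set of measure at most $\delta$ per period. So at $t=k+s$ with $0\le s<1$, we get $|p-I_kp|\le\rho(t)(E(s)+C\delta)$. If $s<\delta$, we also get $|p-I_{k-1}p|\le\rho(t)(E(1)+C\delta)$. Here $C$ depends only on $\mathcal T$. By \eqref{id},
\begin{equation}\label{env}
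\|\tx(t)\|_\infty\le\rho(t)(\hat E(t)+C\delta)+o(1).
\end{equation}
Take $\delta$ so small that $\gamma=\max_{\mathcal T}C\delta\eta/D<1$. The ratios $D_i/(D_i+\eta_i\hat E(t))$ lie in $[\alpha_0,1]$ for some $\alpha_0>0$. Substituting \eqref{env} into the definition of $v$ gives
\[
v(t)\le\max_{\alpha_0\le\alpha\le1}\big\{\alpha+\big(1-(1-\gamma)\alpha\big)\rho(t)\big\}+o(1).
\]
The maximum is attained at an endpoint, so Lemma \ref{gain} yields $\limsup v\le1/(1-\gamma)$. By \eqref{env}, the ultimate error is at most $(E(1)+C\delta)/(1-\gamma)$. This tends to $E(1)$ as $\delta\to0$.

\emph{Lower bound.} Fix an integer $L\ge1$ and $\lambda\in(0,1)$. Take $\epsilon>0$ with $2\eta\epsilon\le(1-\lambda)D$ for all types. For each type and each $l<L$, extend $b=D+\eta E_l$ periodically from $[0,1)$. We claim that some hidden $p$ has $|p^{(r)}|\le b$ and $p=\mathcal R_rb$ on $[0,1]$.

For $r=1$, take $p=0$ for $t\le0$ and $\dot p=b$ for $t>0$. For $r=2$, take $\ddot p=b$ on $[-1,\infty)$ with $p(-1)=p(0)=0$. Then $\dot p(0)=\int_0^1\tau b\,d\tau$ and $\dot p(-1)=-\int_0^1(1-\tau)b\,d\tau$. As $b$ is nondecreasing on $[0,1)$, the ratio $\beta=\dot p(-1)/\dot p(0)$ lies in $[-1,0)$. The rule $p(t-1)=\beta p(t)$ for $t\le0$ extends $p$ to a hidden $\mathcal C^1$ function with $|\ddot p|\le b$. This proves the claim.

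Apply Lemma \ref{hide} to these finitely many pairs $(b,p)$, taking the largest $K$ and the smallest $\mu$. Choose \eqref{par} with $M$ so large that each $E_l$, $l\le L$, varies by at most $\epsilon$ on subintervals of $[0,1]$ of length $1/M$. Take $Q$ groups, each with $J$ players of every type.

Write $n/M=k_n+s_n$ with $k_n\in\mathbb Z$ and $s_n\in[0,1)$, and let $l_n=\min\{\lfloor n/Q\rfloor,L\}$. For $n\ge Q$, choose a type attaining the maximum that defines $E_{l_n}(s_n)$. Let $(b,p)$ be its pair with index $l_n-1$, and let $\mathcal V_n$ consist of the players of that type in group $n\bmod Q$. Put $a_n=0$ for $n<Q$, and for $n\ge Q$ let
\[
a_n=\lambda E_{l_n}(s_n)-\epsilon,\qquad P(t)=\lambda P_{Z-k_n}(t-k_n).
\]
Condition (i) of Lemma \ref{relay} holds because $k_n-K\ge(n-Q+1)/M$ and $(n+1)/M\le k_n+1$. Condition (iii) holds because $p$ is nondecreasing on $[0,1]$ and $p(s_n)=E_{l_n}(s_n)$. For (ii), let $n-Q<n'<n$ and $t\in S_{n'}$. Then $l_{n'}\ge l_n-1$, so
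\[
D+\eta a_{n'}\ge D-2\eta\epsilon+\lambda\eta E_{l_n-1}(t-k_{n'})\ge\lambda b(t).
\]
Lemma \ref{relay} now gives an ultimate error of at least $\lambda E_L(1)-2\epsilon$. Let $\epsilon\to0$, $\lambda\to1$ and $L\to\infty$.
\end{Proof}

\begin{Corollary}\label{cor2}
In Theorem \ref{thm3}, let $\mathcal T=\{(2,h,\eta,D)\}$ and $\theta=h\sqrt\eta$. Then $\mathcal E_{\rm com}(\mathcal T)$ is finite if and only if $\theta\tanh(\theta/2)<1$, that is, $\theta<1.543\ldots$. In that case
\[
\mathcal E_{\rm com}(\mathcal T)=\frac{2D}{\eta}\cdot\frac{\theta\tanh(\theta/2)}{1-\theta\tanh(\theta/2)}.
\]
\end{Corollary}
\begin{Proof}
Fixed points of \eqref{iter} are the solutions of $F''=D+\eta F$ with $F(0)=0$ and $F'(0)=F'(h)-F(h)/h$. Thus
\[
F(s)=\frac D\eta\big(\cosh(\sqrt\eta s)-1+V\sinh(\sqrt\eta s)\big),\qquad
V\big(1-\theta\tanh(\theta/2)\big)=\theta-\tanh(\theta/2)>0.
\]
Such an $F$ is nonnegative exactly when $V\ge0$, which gives the threshold. Evaluating $F(h)$ gives the formula.
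\end{Proof}

The lower bounds above use many players and time-varying $g_i$. The last theorem needs neither.

\begin{Theorem}[Time-invariant dynamics]\label{thm4}
Let Assumptions \ref{A1}--\ref{A5} hold, and admit only time-invariant $g_i$, as in \cite{YDY}.
\begin{enumerate}
\item[(a)] Consider any population with a common clock, types $(1,h,\eta,D)$ and $(2,h,\eta,D)$, and at least one first-order player. If $he^{\eta h}\le1$, its best accuracy is $D(e^{\eta h}-1)/\eta$. This value is approached by \eqref{gen}--\eqref{law} as $\delta\to0$, and it is unchanged if strategies are told the $g_i$.
\item[(b)] Suppose that two players of a type with $\eta h^r\ge\pi^r$ sample at the times $kh$ and $(k+\frac12)h$, respectively. Then every strategy has an unbounded trajectory.
\end{enumerate}
\end{Theorem}
\begin{Proof}
(a) Let $\Phi(s)=D(e^{\eta s}-1)/\eta$. Then $\mathcal R_1(D+\eta\Phi)=\Phi$, and $\mathcal R_2(D+\eta\Phi)(s)\le Dshe^{\eta h}\le Ds\le\Phi(s)$. Hence $E\le\Phi$, and Theorem \ref{thm3} gives the upper bound.

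Conversely, let player $1$ have order one, take $g_1=\eta(x_1-x_1^*)$, and leave the other players unperturbed. The input on $[kh,(k+1)h)$ is fixed at time $kh$. The choices $d_1=\pm D$ on this interval give end positions $2\Phi(h)$ apart, so one of them gives $|\tilde x_1((k+1)h)|\ge\Phi(h)$. Make that choice in every period.

(b) Number the two players $1$ and $2$, and leave the others unperturbed. Let $\mathbf q(t)=[\sin(\pi t/h),\cos(\pi t/h)]^T$. Then $\dot{\mathbf q}=R\mathbf q$, where $hR/\pi$ is a signed permutation matrix. So $[g_1,g_2]^T=R^r[\tilde x_1,\tilde x_2]^T$ has Lipschitz constants $(\pi/h)^r\le\eta$. The function $\boldsymbol\xi=\epsilon t\,\mathbf q$ satisfies
\[
\boldsymbol\xi^{(r)}=R^r\boldsymbol\xi+\epsilon rR^{r-1}\mathbf q,
\]
and the last term is an admissible disturbance for small $\epsilon>0$. Each component of $\boldsymbol\xi$ vanishes at the sampling instants of its player. Adding $\boldsymbol\xi$ to an undisturbed closed-loop trajectory thus gives another closed-loop trajectory with the same samples and inputs. At least one of the two is unbounded.
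\end{Proof}

\begin{Remark}
Our laws use the known input gain in \eqref{plant} and need an actuator that can vary its input between samples. The constant in the input bound of Theorem \ref{thm1} grows as $\delta\to0$. The results therefore do not determine the critical period for zero-order holds left open in \cite{XueGuo}.
\end{Remark}

\section{Numerical Illustration}
The following numbers are evaluations of the formulas above, not simulations. Consider velocity-driven and force-driven vehicles with $\eta=5$ and $D=7.5$, and measure time in seconds.

With independent clocks, Theorem \ref{thm2} gives a finite value exactly when the first-order period is below $0.2$ and the second-order period is below $1/\sqrt5\approx0.447$. The value is below $0.05$ exactly when $h^r<0.05/7.75$ for both types. The corresponding periods are about $6.45$ ms and $80.3$ ms.

If all vehicles use $h=0.1$, the optimal error is $1.5$ with independent clocks and about $0.973$ with a common clock. For force-driven vehicles alone with $h=0.5$, a large unsynchronized fleet can defeat every strategy. With a common clock, Corollary \ref{cor2} gives the optimal error $3.93$, to two decimals.

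\section{Conclusions}
In strongly monotone games with Lipschitz gradients, mixed-order players with Lipschitz unknown dynamics and bounded disturbances can seek the Nash equilibrium globally from samples of their own positions. Suitably shrinking sampling intervals give exact convergence with bounded inputs. For fixed periods, time-varying dynamics and arbitrarily large populations, we found the optimal accuracy for all orders with independent clocks, and for orders one and two with a common clock. For time-invariant dynamics, the optimal accuracy is known in the setting of Theorem \ref{thm4}(a), but the exact critical period remains open. With independent clocks, Theorems \ref{thm2} and \ref{thm4}(b) place it between $(c_r\eta)^{-1/r}$ and $\pi\eta^{-1/r}$.

\section{Appendix}
\subsection{Proof of Lemma \ref{virtual}}\label{appA}
By Assumption \ref{A3}, a value of $z_j$, or a newer one, reaches at least one more player in each interval of length $T_c$ until all have it. Let $\tau=NT_c$. For $t\ge\tau$ we thus have $y_{ij}(t)=z_j(t')$ for some $t'\in[t-\tau,t]$.

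Put $\tilde{\mathbf z}=\mathbf z-\bx^*$ and $H(t)=\max_{[t-2\tau,t]}\|\tilde{\mathbf z}\|$, and let $t$ be large. Assumption \ref{A1} and $\mathcal P(\bx^*)=0$ give $\|\dot{\mathbf z}\|\le Ct^{-1/2}H(t)$ on $[t-\tau,t]$. Hence $\|\mathbf y_i(t)-\mathbf z(t)\|\le Ct^{-1/2}H(t)$. Since $|(t+\kappa_i)^{-1/2}-t^{-1/2}|\le C/t$, it follows that $\dot{\mathbf z}=-t^{-1/2}\mathcal P(\mathbf z)+O(H(t)/t)$. By Assumption \ref{A2}, almost everywhere,
\[
\frac d{dt}\|\tilde{\mathbf z}\|\le-\frac m{\sqrt t}\|\tilde{\mathbf z}\|+\frac CtH(t).
\]
So for almost all large $t$, the function $v=e^{m\sqrt t}\|\tilde{\mathbf z}\|$ satisfies
\[
\dot v\le-\frac m{2\sqrt t}\Big(v-\frac12\max_{[t-2\tau,t]}v\Big).
\]
It cannot increase while it exceeds half of its running maximum, and is therefore bounded.

\subsection{Proofs of Lemmas \ref{const} and \ref{filter}}\label{appB}
Rescale and shift time so that $t_k=k$. For $t\in[k,k+1]$, the main term of \eqref{id} vanishes when $p$ is a polynomial of degree less than $r$. By Taylor's formula it equals $\int G_t(\tau)p^{(r)}(\tau)\,d\tau$, where $G_t(\tau)$ is its value for $p=(\cdot-\tau)_+^{r-1}/(r-1)!$.

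The kernel $G_t$ is supported in $[t-r-1,t]$ and satisfies $G_{t+1}=G_t(\cdot-1)$. The map $t\mapsto G_t$ is continuous into $L^1(\mathbb R)$, since the formulas on adjacent intervals agree at integers. There, $\int G_kp^{(r)}=(p-I_{k-1}p)(k)$ is the $r$th backward difference of $p$ at $k$.

Consequently, a bounded $w$ annihilates all $G_k$ with $k\le0$ exactly when $w=p^{(r)}$ for a hidden $p$. To see this, choose the primitive that vanishes at $0,\dots,1-r$ and use the differences successively. For a hidden $p$ we have $\int G_sp^{(r)}=p(s)$ for $s\in[0,1]$. The Hahn--Banach theorem now gives
\begin{equation}\label{dual}
\operatorname{dist}_{L^1}\big(G_s,\operatorname{span}\{G_k:k\le0\}\big)
=\sup\{p(s):p\text{ hidden},\ |p^{(r)}|\le1\}\le c_r.
\end{equation}

\emph{Lemma \ref{const}.} Lemma \ref{interp} gives $c_r\le1$. For $r=1$, equality is attained by $p(t)=\max\{t,0\}$. For $r=2$, it is attained by $p(t)=t(t+1)/2$ on $[-1,\infty)$, extended by $p(t-1)=-p(t)$ for $t\le0$.

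For the lower bound we use Jensen's formula, as in classical prediction theory. We have $G_k=B(k-\cdot)$, where $B$ is the $r$-fold convolution of $\mathbf 1_{[0,1]}$. For a finite sum $F=G_1-\sum_{j\ge0}\beta_jG_{-j}$, the Fourier transform gives
\[
\|F\|_{L^1}\ge|A(e^{\mathrm i\omega})|\,\Big|\frac{2\sin(\omega/2)}{\omega}\Big|^r,\qquad A(y)=1-\sum_j\beta_jy^{j+1}.
\]
Take logarithms and average over $[-\pi,\pi]$. The average of $\ln|A(e^{\mathrm i\omega})|$ is nonnegative because $A(0)=1$. The averages of $\ln|2\sin(\omega/2)|$ and $\ln|\omega|$ are $0$ and $\ln\pi-1$. Hence $\|F\|_{L^1}\ge(e/\pi)^r$, and \eqref{dual} with $s=1$ finishes the proof.

\emph{Lemma \ref{filter}.} By \eqref{dual} and continuity, each $s\in(0,1]$ lies in an open interval $U\subset(0,2)$ of length less than one on which
\[
\Big\|G_t-\sum_{j\ge0}\beta_jG_{-j}\Big\|_{L^1}<c_r+\epsilon
\]
for some finitely supported sequence $\beta$ independent of $t$. Finitely many such intervals $U_a$, with sequences $(\beta_{a,j})$, cover $\mathbb R/\mathbb Z$. Choose smooth $\vartheta_a\ge0$, compactly supported in $U_a$, with $\sum_a\sum_{n\in\mathbb Z}\vartheta_a(t-n)=1$. Put $\psi(t)=\sum_{a,j}\beta_{a,j}\vartheta_a(t-j)$, which has compact support in $(0,\infty)$. Then
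\[
\tilde G_t:=G_t-\sum_k\psi(t-k)G_k=\sum_{a,n}\vartheta_a(t-n)\Big(G_t-\sum_j\beta_{a,j}G_{n-j}\Big).
\]
By shift invariance, $\|\tilde G_t\|_{L^1}\le c_r+\epsilon$. Also, $\tilde G_t$ is supported in $[t-T,t]$ for a fixed $T$.

Under \eqref{law2}, the signal $x+\zeta$ obeys the same equations as $x$ does under \eqref{law}, with the same perturbation $w$. Lemmas \ref{virtual} and \ref{rep} give $\tilde x(t)+\zeta(t)=\int G_tw+o(1)$, and hence $e_k=\int G_kw+o(1)$. Subtracting $\zeta(t)=\sum_ke_k\psi(t-k)$ yields $\tilde x(t)=\int\tilde G_tw+o(1)$. Undoing the time scaling gives the factor $h^r$.

\subsection{Proof of Lemma \ref{hide}}\label{appC}
By Lemma \ref{interp}, $p,\dots,p^{(r-1)}$ are bounded on $(-\infty,0]$. Since $\inf b>0$, Leibniz's rule gives a constant $C$, independent of $K$, such that
\[
P(t)=\frac{\chi(1+t/K)\,p(t)}{1+C/K}
\]
satisfies $|P^{(r)}|\le b$. This function is hidden and vanishes on $(-\infty,-K]$. Fix $K$ so large that $|P-p|\le\epsilon/2$ on $[0,1]$.

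Let $\phi(\tau)\in\mathbb R^K$ have entries $\mathbf 1_{[-K,-j)}(\tau)\,(-j-\tau)^{r-1}/(r-1)!$ for $0\le j<K$. The $r$-fold primitive of a bounded function $\omega$, started from rest at $-K$, takes the values $\int\phi\,\omega$ at $0,-1,\dots,1-K$. In particular, $\int\phi P^{(r)}=0$.

The entries of $\phi$ are bounded, and they are linearly independent because their supports are strictly nested. For small $\mu$, the matrix $\Gamma_Z=\int_{Z^c}\phi\phi^T$ therefore has an inverse bounded uniformly over $|Z|\le\mu$. Thus
\[
\beta:=\Gamma_Z^{-1}\int_{Z^c}\phi P^{(r)}=-\Gamma_Z^{-1}\int_Z\phi P^{(r)}=O(\mu).
\]
Define
\[
\omega_Z=\frac{\mathbf 1_{Z^c}\,(P^{(r)}-\beta^T\phi)}{1+\sup|\beta^T\phi|/\inf b}.
\]
Then $|\omega_Z|\le b$, $\omega_Z=0$ on $Z$ and on $(-\infty,-K)$, and $\int\phi\,\omega_Z=0$. Moreover, $\|\omega_Z-P^{(r)}\|_{L^1[-K,1]}=O(\mu)$ uniformly in $Z$. Let $P_Z$ be the $r$-fold primitive of $\omega_Z$ started from rest at $-K$. It is hidden, and $|P_Z-P|\le\epsilon/2$ on $[0,1]$ once $\mu$ is small enough.

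\end{document}
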